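# Sharp Bounds on Preconditioning Local Observables in Molecular Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by how much a graph Laplacian preconditioner can reduce the asymptotic variance of an observable that sees only a region of radius $r$ in a lattice of linear size $M$. We answer this for uniformly convex lattices, possibly anharmonic and inhomogeneous, in dimensions $2\le d\le 8$. The largest possible speed-up has exact order $r^{2\gamma}M^{2-2\gamma}$, $r^2\log(2M/r)$ or $r^2$, according to whether an explicit function $\gamma$ of the dimension and the stiffness contrast is below, equal to or above one. The main step is a comparison principle that reduces anharmonic energies and arbitrary observables to harmonic energies and linear observables, with no loss in the contrast. For scalar mass-spring models, the speed-up of local observables is bounded for every contrast if and only if $d\ge4$.

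## 1. Introduction

Averages with respect to a Gibbs measure $\mu(du)\propto e^{-E(u)}du$ are commonly computed along a Langevin trajectory. In a large solid the long elastic waves relax slowly, and a preconditioner built from the connectivity of the atoms [16] removes this ill-conditioning. The benefit is usually measured by a condition number or a spectral gap, as in [9]. These describe the slowest observable, whereas many quantities of interest, such as a bond length or its histogram, involve only a few atoms.

AlRachid, Mones and Ortner [1] therefore compared asymptotic variances one observable at a time. For a single bond in a harmonic lattice with bounded spring constants, they concluded that preconditioning gains at most a constant factor when $d\ge2$. Their argument compares the Hessian $H$ with the Laplacian $P$ through the inequality $|H^{-1}l|\lesssim|P^{-1}l|$; see [1, (4.9)]. This does not follow from $P\le H\le\kappa P$, and we will see that it fails by a power of the system size.

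This leads us to ask for the *largest* speed-up that preconditioning can give for an observable of a prescribed spatial extent, when only the stiffness contrast $\kappa$ is known. Theorem 2 gives the answer up to a constant factor. For example, the largest speed-up of a single bond in two dimensions is of order $M^{2-2/\sqrt\kappa}$. In three dimensions it is bounded for $\kappa<(89+15\sqrt{17})/64\approx2.357$, logarithmic at this value, and polynomial above it.

Correlations in anharmonic lattices are usually estimated through a random walk in a time-dependent environment [6, 15]. The sharp decay rates that we know of rely on translation invariance [2, 4]. Without it, this approach gives a non-explicit Nash exponent, and only for scalar displacements. Our comparison principle (Theorem 1) leads instead to a *static* elliptic system with the *same* contrast. We can then use lattice versions of the sharp continuum estimates of Piccinini and Spagnolo [17] and Koshelev [13], and of the examples of Meyers [14], De Giorgi [3] and Kellogg [10].

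### 1.1. Preconditioned Langevin dynamics

For a symmetric positive definite matrix $G$, the process
$$dX_t=-G^{-1}\nabla E(X_t)\,dt+\sqrt2\,G^{-1/2}dW_t$$
is reversible with respect to $\mu$. If $E$ is uniformly convex and $f\in L^2(\mu)$, the time averages of $f$ satisfy a central limit theorem [12] with asymptotic variance
$$\sigma_{f,G}^2=2\sup_g\frac{\operatorname{Cov}_\mu(f,g)^2}{\mu(\nabla g\cdot G^{-1}\nabla g)}.\tag{1.1}$$
The supremum may be taken over non-constant $g\in H^1(\mu)$ or, equivalently, $g\in C_c^\infty$. For non-constant $f$, the *speed-up* due to a preconditioner $P$ is
$$S(E,f):=\sigma_{f,I}^2/\sigma_{f,P}^2 .$$

### Outline

Section 2 introduces the energies and observables. Section 3 states the comparison principle. In Section 4 we determine the largest speed-up and then examine the mass-spring model of [1]. The proofs are collected in Section 5.

## 2. Preliminaries

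### 2.1. Model Hamiltonians

Let $d\ge2$, $\kappa>1$ and $\Lambda=\{-M+1,\dots,M-1\}^d$. A displacement $u:\mathbb Z^d\to\mathbb R^n$ is *clamped* if it vanishes outside $\Lambda$. Its gradient $Du(x)\in\mathbb R^{n\times d}$ has columns $u(x+e_i)-u(x)$. An *energy of contrast $\kappa$* is a function of clamped displacements of the form
$$E(u)=\sum_{x\in\{-M,\dots,M-1\}^d}V_x(Du(x)),\qquad V_x\in C^2,\quad I\le\nabla^2V_x\le\kappa I.\tag{2.1}$$
A change of temperature can be absorbed by rescaling $u$, which preserves this class.

The energy is *harmonic* if $V_x(\eta)=\frac12\eta\cdot A(x)\eta$. Its Hessian is then $H=D^*AD$. The *mass-spring models* of [1] are the special case $n=1$,
$$E(u)=\sum_{\text{bonds }b}\phi_b(Du(b)),\qquad 1\le\phi_b''\le\kappa.\tag{2.2}$$

We write $|\cdot|$ for Euclidean norms, and $|\cdot|_Q$ for the norm over a set of sites $Q$. Unless indicated, constants $c,C$ and those implied by $\asymp$ depend only on $d$ and $\kappa$. In particular they do not depend on $n$.

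### 2.2. The preconditioner

We take $P=D^*D$, so that $P\le\nabla^2E\le\kappa P$. The Hessian and the preconditioned Hessian both have norm of order one, so the two dynamics admit comparable time-steps [1, Section 2.4]. Since $cM^{-2}I\le P\le4dI$, formula (1.1) gives
$$\frac1{4d}\le S(E,f)\le CM^2.\tag{2.3}$$
For a harmonic energy and a linear observable $f(u)=l\cdot u$, the Poisson equation can be solved explicitly [1, Section 4.2], and
$$S(E,f)=\frac{|w|^2}{|Dw|^2},\qquad w=H^{-1}l.\tag{2.4}$$

We will also use the following elementary fact. Given vectors $\eta$ and $j$, there is a symmetric matrix with $I\le A\le\kappa I$ and $A\eta=j$ if and only if
$$\Big|j-\frac{\kappa+1}2\eta\Big|\le\frac{\kappa-1}2|\eta|,\qquad\text{that is,}\qquad\kappa|\eta|^2+|j|^2\le(\kappa+1)\,\eta\cdot j.\tag{2.5}$$
For sufficiency, take $A-\frac{\kappa+1}2I$ to be a multiple of a reflection.

### 2.3. Local observables

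For $x_0\in\Lambda$ and an integer $r\geq1$, let $Q_r=x_0+\{-r,\dots,r\}^d$. An observable has *radius $r$* if, for some $x_0$, it depends only on the differences $u(x)-u(y)$ with $x,y\in Q_r$. Observables are always non-constant elements of $L^2(\mu)$. No smoothness is assumed, so the indicator functions used to assemble a free energy profile are included.

## 3. Reduction to harmonic lattices

Let $\mathcal K$ be a proper subspace of the scalar clamped displacements. We call $f$ *$\mathcal K$-invariant* if $f(u+z)=f(u)$ for all $z\in\mathcal K^n$. In other words, $f$ is a function of a prescribed family of linear collective variables. For an observable of radius $r$, the space $\mathcal K$ consists of the displacements that are constant on $Q_r$.

Let $S_{\rm lin}(\mathcal K)$ be the supremum of (2.4) over all $n$, all harmonic energies of contrast $\kappa$, and all linear $\mathcal K$-invariant observables.

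**Theorem 1.** *For every energy of contrast $\kappa$ and every $\mathcal K$-invariant observable,*
$$S(E,f)\le\kappa\,S_{\rm lin}(\mathcal K).$$

*Proof.* See Section 5.2.

The proof treats the thermal fluctuations of the anharmonic lattice as additional components of the displacement of a harmonic one. It matters that the contrast is preserved exactly, since $\kappa$ will appear in an exponent.

**Remark 1.** The proof uses only that $D$ is an injective linear map, so it applies to any molecular graph. Moreover, $S_{\rm lin}(\mathcal K)$ is the maximum of $|w|^2$ over pairs $(w,j)$ such that $|Dw|=1$, each component of $D^*j$ is orthogonal to $\mathcal K$, and $(Dw,j)$ satisfies (2.5) at every site. This is a semidefinite program in the Gram matrix of $(w,j)$. Its value determines, within a factor $\kappa$, the largest speed-up over all energies and all functions of the chosen collective variables.

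## 4. Analysis of the speed-up

### 4.1. The general case

Write $\kappa_\pm=\sqrt\kappa\pm1/\sqrt\kappa$, and let $\gamma\in(0,d/2)$ be the positive root of
$$\gamma^2+\sqrt{d-1}\,\kappa_-\,\gamma=\frac{d^2}4.\tag{4.1}$$
This number controls how strongly elastic energy can concentrate.

**Proposition 1.** *Let $2\le d\le8$, $x_0\in\Lambda$ and $1\le\rho\le R\le2\sqrt d\,M$. Let $H$ be the Hessian of a harmonic energy of contrast $\kappa$. If $z$ is clamped and $Hz(x)=0$ for all $x\in\Lambda$ with $|x-x_0|<R$, then*
$$\sum_{|x-x_0|\le\rho}|Dz(x)|^2\le C\Big(\frac\rho R\Big)^{2\gamma}|Dz|^2.$$

*Proof.* See Section 5.4.

For $d=2$ we have $\gamma=\kappa^{-1/2}$, the exponent of [17]. The inequality $\gamma>(d-2)/2$ is Koshelev's condition for Hölder continuity [13]. We claim no novelty for $\gamma$ as a continuum exponent. We prove Proposition 1 because we need it on the lattice, with no loss in the exponent, and uniformly in $n$.

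For $\beta>0$ and $t\ge1$, define
$$\Phi_\beta(t)=\begin{cases}t^{2-2\beta},&\beta<1,\\ \log(2t),&\beta=1,\\ 1,&\beta>1.\end{cases}$$

**Theorem 2.** *Let $2\le d\le8$ and $1\le r\le M$. Then*
$$\sup_{E,f}S(E,f)\asymp r^2\,\Phi_\gamma(M/r),$$
*where the supremum is over all $n$, all energies of contrast $\kappa$ and all observables of radius $r$.*

*This order is attained by linear observables in a harmonic lattice with $n=d$ whose coefficients do not depend on $M$ or $r$. For $r=1$ it is attained by one component of a single bond.*

*Proof.* See Sections 5.5 and 5.6.

The transition $\gamma=1$ occurs at $\kappa_-=(d^2-4)/(4\sqrt{d-1})$. Below this contrast, the gain is limited by the size of the observed region. Above it, the whole crystal contributes. As $\kappa\to\infty$, the exponent for a single bond tends to $2$, the largest value that (2.3) allows for any observable.

### 4.2. Example 1: Mass-spring models

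The models (2.2) obey a maximum principle, which imposes a second upper bound.

**Theorem 3.** *For every $d\ge2$ there is $\varepsilon=\varepsilon(d,\kappa)\in(0,1)$ such that, for every energy (2.2) and every observable of radius $r$,*
$$S(E,f)\le C_r\max\{1,M^{4-d-\varepsilon}\}.$$

*Proof.* See Section 5.7.

Here $\varepsilon$ comes from the De Giorgi–Nash theorem. Its continuum analogue can be exponentially small in $\sqrt\kappa$ when $d\ge3$ [8].

### 4.3. Example 2: A junction of four grains

The exponent $4-d$ is approached by a simple arrangement of two materials. Let $\phi_b(\eta)=\frac12k_b\eta^2$, where $k_b$ equals $\kappa$, $1$ or $(\kappa+1)/2$ according to whether $x_1x_2$ is positive, negative or zero at the midpoint of $b$.

**Theorem 4.** *Let $\alpha=\frac4\pi\arctan\kappa^{-1/2}$. For this energy and the bond length $f(u)=u(e_1)-u(0)$,*
$$S(E,f)\ge c\,\Phi_{\alpha+(d-2)/2}(M)\geq c\,M^{4-d-2\alpha}.$$

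*Proof.* See Section 5.8.

Thus, under the assumptions of [1], the speed-up of a bond can be polynomial for every $\kappa>1$ when $d=2$, and for every $\kappa>3+2\sqrt2$ when $d=3$. By Theorem 3 it is bounded when $d\ge4$. Table 1 compares the exponents.

| $\kappa$ | $d=2$, largest | $d=2$, four grains | $d=3$, largest | $d=3$, four grains |
|---|---|---|---|---|
| 2 | 0.586 | 0.433 | 0 | 0 |
| 4 | 1 | 0.819 | 0.447 | 0 |
| 10 | 1.368 | 1.220 | 1.005 | 0.220 |
| 100 | 1.8 | 1.746 | 1.682 | 0.746 |

*Table 1. Exponent of $M$ in the speed-up of one bond: the exact value from Theorem 2 and the lower bound from Theorem 4.*

**Remark 2 (Typical bonds).** Strongly accelerated bonds are rare. In a harmonic mass-spring model every bond has $\sigma_{f,P}^2\asymp1$, while the sum of $\sigma^2_{f,I}$ over all bonds is $2\operatorname{Tr}(H^{-1}PH^{-1})\asymp\operatorname{Tr}P^{-1}$. The average speed-up is therefore of order one for $d\ge3$, as [1] predicts. For $d=2$ it is of order $\log M$, even for equal springs, because the gradient of the Green's function decays like $|x|^{1-d}$ and not like $|x|^{-d}$ as used in [1, (4.9)].

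## Conclusion

Whether a local observable can benefit from preconditioning depends on the stiffness contrast as well as the dimension. An inhomogeneous material can focus long waves onto a few bonds, which then inherit their slow relaxation. Theorem 2 gives the exact size of this effect over the class (2.1), and shows that neither anharmonicity nor a nonlinear observable increases its order.

Within the smaller class (2.2), for $d=2,3$, we have bounded the exponent on both sides but have not determined it. We have also assumed uniform convexity, which excludes the potential in the numerical tests of [1]. Discretisation bias and the cost of applying $P^{-1}$ are not taken into account.

## 5. Proofs

Throughout, $\nu=(d-2)/2$.

### 5.1. Conditioning on the observed variables

We differentiate a conditional expectation, as in two-scale arguments [7], by means of a synchronous coupling, as in [5].

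Fix $E$, $\mathcal K$ and $G\in\{I,P\}$. Let $J$ be the symmetric matrix with range $\mathcal K^n$ such that $JGz=z$ for $z\in\mathcal K^n$. On each fibre $u+\mathcal K^n$, the equation
$$dX_t=-J\nabla E(X_t)\,dt+\sqrt{2J}\,dW_t$$
preserves the conditional law of $\mu$ and contracts exponentially in the $G$-norm. Given a two-sided Brownian motion, it therefore has a unique stationary solution $X^u_t$ on each fibre.

Let $h$ be clamped with $|Dh|=1$. The quotient $(X^{u+\delta h}_t-X_t^u)/\delta$ lies in $h+\mathcal K^n$. It solves a linear differential equation whose matrix is $-J$ times an averaged Hessian. By the same contraction, it is bounded by a deterministic constant, and as $\delta\to0$ it converges to the unique bounded solution of
$$Y_t\in h+\mathcal K^n,\qquad G\dot Y_t+\nabla^2E(X^u_t)Y_t\perp\mathcal K^n.\tag{5.1}$$
The process $Y$ is stationary and has a bounded derivative. Hence, for every linear map $L$,
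$$\mathbb E\,\dot Y_0=0,\qquad\mathbb E[LY_0\cdot L\dot Y_0]=0.\tag{5.2}$$

**Lemma 1.** *For either choice of $G$, every $\mathcal K$-invariant $f$ satisfies $S(E,f)\le B:=\sup_{u,h}\mathbb E|Y_0|^2$.*

*Proof.* For $g\in C_c^\infty$, let $\bar g(u)=\mathbb E\,g(X_0^u)$ be its conditional expectation on the fibre. This function is Lipschitz, and $h\cdot\nabla\bar g(u)=\mathbb E[\nabla g(X^u_0)\cdot Y_0]$. Thus
$$\nabla\bar g\cdot P^{-1}\nabla\bar g=\sup_{|Dh|=1}(h\cdot\nabla\bar g)^2\le B\,\mathbb E|\nabla g(X_0^u)|^2.$$
Since $f$ is constant on fibres, (1.1) gives
$$\operatorname{Cov}(f,g)^2=\operatorname{Cov}(f,\bar g)^2\le\tfrac12\sigma_{f,P}^2\,B\,\mu(|\nabla g|^2).$$
Taking the supremum over $g$ proves the claim. ∎

### 5.2. Proof of Theorem 1

Take $G=P$, fix $u$ and $h$, and put $k=(\kappa+1)/2$. Define the random fields
$$w=Y_0+k^{-1}\dot Y_0,\qquad j(x)=D\dot Y_0(x)+\nabla^2V_x(DX^u_0(x))\,DY_0(x).$$
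By (5.1), $w-h\in\mathcal K^n$ and $D^*j\perp\mathcal K^n$. By (5.2), the cross terms vanish when we expand the squares, so
$$\mathbb E|Y_0|^2\le\mathbb E|w|^2,\qquad\mathbb E|DY_0(x)|^2\le\mathbb E|Dw(x)|^2\quad\text{for each }x.$$
Since $j(x)-kDw(x)=(\nabla^2V_x-kI)DY_0(x)$, we obtain at every site
$$\mathbb E|j(x)-kDw(x)|^2\le\Big(\frac{\kappa-1}2\Big)^2\mathbb E|Dw(x)|^2.\tag{5.3}$$

The entries of $w$ and $j$, together with the constant $1$, span a space of random variables of some finite dimension $m$. Expanding in an orthonormal basis of this space turns $w,j,h$ into deterministic fields $\hat w,\hat j,\hat h$ with $nm$ components. It also turns mean squares into squared Euclidean norms.

By (5.3) and (2.5), $\hat j=AD\hat w$ for a harmonic energy of contrast $\kappa$. The vector $l=H\hat w=D^*\hat j$ is orthogonal to $\mathcal K^{nm}$, so (2.4) gives $|\hat w|^2\le S_{\rm lin}(\mathcal K)|D\hat w|^2$.

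Finally, $l\cdot(\hat w-\hat h)=0$. By the Cauchy–Schwarz inequality,
$$|D\hat w|^2\le\hat w\cdot H\hat w\le\hat h\cdot H\hat h\le\kappa.$$
Therefore $\mathbb E|Y_0|^2\le\kappa S_{\rm lin}(\mathcal K)$, and Lemma 1 applies. ∎

### 5.3. A weighted inequality in the continuum

Let $\omega_s(t)=(s+t)^{-2\gamma}$, which we also regard as a radial function on $\mathbb R^d$. Put $\tau=2^{-d-1}\kappa_-/\kappa_+$ and $s'=(1-\tau)s$. The gap between the weights $\omega_{s'}$ and $\omega_s$ will absorb the lattice errors.

**Lemma 2.** *Let $2\le d\le8$ and $s,R>0$. If $z\in H^1(B_R)$ and $j\in L^2(B_R;\mathbb R^d)$ is divergence free, then*
$$\kappa_+\int_{B_R}\big(\omega_{s'}-\omega_{s'}(R)\big)\nabla z\cdot j\le\int_{B_R}\omega_s\big(|\nabla z|^2+|j|^2\big)+\nu\,\omega_s(R)\int_{B_R}|\nabla z|^2.$$

*Proof.* After dilation and mollification we may assume that $z$ and $j$ are smooth. Let $\Psi_k$ be the orthonormal non-constant spherical harmonics. Their eigenvalues $\lambda_k$ lie in $\{d-1\}\cup[2d,\infty)$. Set
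$$\xi_k(t)=t^\nu\int_{S^{d-1}}z(t\theta)\Psi_k\,d\theta,\qquad\zeta_k(t)=t^{\nu+1}\int_{S^{d-1}}\theta\cdot j(t\theta)\Psi_k\,d\theta,$$
and let a dot denote $t\,d/dt$. The flux of $j$ through each sphere vanishes, so $\int_{B_t}\nabla z\cdot j=\sum_k\xi_k\zeta_k$. The left side of the claim therefore equals
$$2\gamma\kappa_+\sum_k\int_0^R\frac{t\,\xi_k\zeta_k}{(s'+t)^{2\gamma+1}}\,\frac{dt}t.\tag{5.4}$$

We also have, omitting the index $k$,
$$t\int_{\partial B_t}\big(|\nabla z|^2+|j|^2\big)\ge\sum_k\Big[(\dot\xi-\nu\xi)^2+\lambda\xi^2+\zeta^2+\lambda^{-1}(\dot\zeta+\nu\zeta)^2\Big].$$
The last term comes from Bessel's inequality for the tangential part of $j$, together with $\operatorname{div}j=0$. Expanding $(\dot\xi-\gamma\xi)^2\ge0$ and $(\dot\zeta-\gamma\zeta)^2\ge0$ gives
$$(\dot\xi-\nu\xi)^2\ge2(\gamma-\nu)\xi\dot\xi+(\nu^2-\gamma^2)\xi^2,\qquad(\dot\zeta+\nu\zeta)^2\ge2(\gamma+\nu)\zeta\dot\zeta+(\nu^2-\gamma^2)\zeta^2.$$

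Integrate by parts against $\omega_s\,dt/t$, using $\dot\omega_s=-2\gamma p\,\omega_s$ with $p=t/(s+t)$. The boundary terms vanish at $0$. At $R$ they are at least $-\nu\omega_s(R)\sum_k\xi_k(R)^2$, and comparison with the harmonic extension gives $\sum_k\xi_k(R)^2\le\int_{B_R}|\nabla z|^2$. Hence the right side of the claim is at least
$$\sum_k\int_0^R\omega_s\big[a_\lambda(p)\xi^2+b_\lambda(p)\zeta^2\big]\frac{dt}t,\tag{5.5}$$
where
$$a_\lambda(p)=\Theta_\lambda+2\gamma(\gamma-\nu)p,\qquad\lambda b_\lambda(p)=\Theta_\lambda+2\gamma(\gamma+\nu)p,\qquad\Theta_\lambda=\lambda+\nu^2-\gamma^2.$$

For $d\le8$ we have $\nu^2\le\sqrt{2d(d-1)}$, so $\Theta_\lambda/\sqrt\lambda$ is smallest at $\lambda=d-1$. This is the only use of the restriction on $d$. By (4.1), the minimum equals $\gamma\kappa_-$. Consequently
$$a_\lambda(0)b_\lambda(0)=\frac{\Theta_\lambda^2}\lambda\ge\gamma^2\kappa_-^2,\qquad a_\lambda(1)b_\lambda(1)=\frac{\Theta_\lambda^2}\lambda+4\gamma^2\ge\gamma^2\kappa_+^2,\tag{5.6}$$
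with equality for $\lambda=d-1$.

Both $a_\lambda$ and $b_\lambda$ are affine and positive on $[0,1]$, since $\Theta_\lambda>0$ and $a_\lambda(1)=\lambda+(\gamma-\nu)^2$. Their geometric mean is therefore concave, and the integrand in (5.5) is at least
$$2\gamma\,\frac{t\kappa_++s\kappa_-}{(s+t)^{2\gamma+1}}\,|\xi\zeta|.$$
To compare this with (5.4), put $y=\tau s/(s'+t)\le\min\{1,\tau s/t\}$. Then
$$\Big(\frac{s+t}{s'+t}\Big)^{2\gamma+1}=(1+y)^{2\gamma+1}\le1+2^{d+1}y\le1+\frac{s\kappa_-}{t\kappa_+},$$
which completes the proof. ∎

### 5.4. Proof of Proposition 1

*Reflection.* Extend $z$ from $[-M,M]^d$ to $\mathbb Z^d$ by repeated odd reflection in the faces, and let $\eta$ be its gradient. Put $j=\kappa^{-1/2}ADz$ on the bonds that meet $\Lambda$, reflect it in the same way as $\eta$, and put $j=0$ on bonds inside the reflecting hyperplanes. We continue to write $|Dz|$ for the norm of the original gradient.

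Folding back into the box does not increase the distance to $x_0$. Hence $j$ is divergence free on $B_R(x_0)$; on the hyperplanes this holds by oddness. The bonds outside the hyperplanes fall into groups with a common site, namely the reflected copies of the bonds entering one $V_x$. By (2.5), each group satisfies
$$|\eta|^2+|j|^2\le\kappa_+\,\eta\cdot j,\tag{5.7}$$
and in particular $|j|\le C|\eta|$. Setting $j=0$ on bonds where $\eta=0$ has not affected this inequality.

*Weights.* Move the origin to $x_0$ and let $s=\max\{\rho,s_0\}$, with $s_0=s_0(d,\kappa)$ large. We may assume $R\ge s$, since otherwise $R<s_0$ and the claim is trivial. Define
$$\psi=\big(\omega_{s'}-\omega_{s'}(R/2)\big)_+,\qquad T=\sum_{|x|\le R}(s+|x|)^{-2\gamma-1}|\eta(x)|^2.$$
Over a bounded distance from $x$, the weights $\omega_s$ and $\psi$ vary by at most $C(s+|x|)^{-2\gamma-1}$. Moving their points of evaluation by a bounded distance therefore changes the expressions below by at most $CT$. We write $\sum'$ for the sum over groups whose common site lies in $B_{3R/4}$, with the weights evaluated at that site.

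*Interpolation.* Let $\tilde z$ be the multilinear interpolant of $z$. On the cell $C_x=x+[-\frac12,\frac12]^d$, let the $i$th column of $\tilde j$ be the affine function of the $i$th coordinate that interpolates $j_i(x-e_i)$ and $j_i(x)$. Then $\tilde j$ is divergence free on $B_{R/2}$.

Each column of $\nabla\tilde z$ or $\tilde j$ is a convex combination of nearby bond values, and the coefficient of each bond has integral one. By Jensen's inequality,
$$\int_{B_{R/2}}\omega_s\big(|\nabla\tilde z|^2+|\tilde j|^2\big)\le{\sum}'\omega_s\big(|\eta|^2+|j|^2\big)+CT.$$

Next, let $j_{xy}=-j_{yx}$ be the flux from $x$ to a neighbour $y$, and let $\bar z_{xy}$ be the mean of $\tilde z$ on the common face of their cells. The divergence theorem gives
$$\int_{C_x}\nabla\tilde z\cdot\tilde j=\sum_{y\sim x}j_{xy}\cdot(\bar z_{xy}-z(x)).$$
The two contributions of each bond add up to $j_{xy}\cdot(z(y)-z(x))$. With (5.7), this yields
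$$\kappa_+\int\psi\,\nabla\tilde z\cdot\tilde j\ge{\sum}'\psi\big(|\eta|^2+|j|^2\big)-CT.$$

*Absorption.* Apply Lemma 2 on $B_{R/2}$ to each component and sum. Since $B_R$ meets a bounded number of reflected boxes, we obtain
$${\sum}'(\omega_{s'}-\omega_s)|\eta|^2\le CT+CR^{-2\gamma}|Dz|^2.$$
Now $\omega_{s'}-\omega_s\ge2\gamma\tau s(s+|x|)^{-2\gamma-1}$, and the sites with $|x|>R/2$ contribute at most $CR^{-2\gamma}|Dz|^2$ to $sT$. Therefore
$$sT\le CT+CR^{-2\gamma}|Dz|^2,$$
with $C$ independent of $s$. For $s_0$ large, the term $CT$ is absorbed. The claim follows because $sT\ge c\rho^{-2\gamma}\sum_{|x|\le\rho}|\eta(x)|^2$. ∎

### 5.5. Proof of the upper bound in Theorem 2

Let $\mathcal K$ consist of the clamped displacements that are constant on $Q_r$. By Theorem 1, it suffices to bound (2.4) for a harmonic energy and $l\perp\mathcal K^n$.

We first show that, for every clamped $z$,
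$$|l\cdot z|\le C|Dw|\,|Dz|_{Q_{2r}}.\tag{5.8}$$
Choose a cut-off $\chi$ that equals one on $Q_r$, vanishes outside the interior of $Q_{2r}$, and has gradient at most $C/r$. If $Q_{2r}\subset\Lambda$, let $\bar z$ be the mean of $z$ on $Q_{2r}$. Otherwise $z$ vanishes on a face of $Q_{2r}$, and we let $\bar z=0$. Then $z'=\chi(z-\bar z)$ is clamped and $z-z'\in\mathcal K^n$. Thus $l\cdot z=ADw\cdot Dz'$, and Poincaré's inequality gives (5.8).

Now let $|q|=1$ and $\rho_k=2^kr$. Split $q=\sum_{k\geq0}q_k$, where $q_0$ is supported in $|x-x_0|<\rho_1$ and $q_k$ in $\rho_k\le|x-x_0|<\rho_{k+1}$ for $k\ge1$. Only indices with $\rho_k\le2\sqrt dM$ occur.

The Hölder and Sobolev inequalities give, for clamped $z$,
$$|z|_{B_{\rho_{k+1}}(x_0)}\le C\rho_k(M/\rho_k)^\delta|Dz|.$$
Here we take $\delta=0$ if $d\ge3$, and $\delta=(1-\gamma)/2>0$ if $d=2$. For $z_k=H^{-1}q_k$ we have $|Dz_k|^2\le q_k\cdot z_k$. Together with Proposition 1, this gives
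$$|Dz_k|_{Q_{2r}}\le C2^{-k\gamma}|Dz_k|\le Cr\,2^{k(1-\gamma)}(M/\rho_k)^\delta|q_k|.$$
(The first inequality is trivial when $2^k<2\sqrt d$.) By (5.8) and the Cauchy–Schwarz inequality,
$$(q\cdot w)^2=\Big(\sum_kl\cdot z_k\Big)^2\le Cr^2|Dw|^2\sum_k4^{k(1-\gamma)}(M/\rho_k)^{2\delta}\le Cr^2\Phi_\gamma(M/r)|Dw|^2.$$
Taking the supremum over $q$ proves the bound. ∎

### 5.6. Proof of the lower bound in Theorem 2

A slowly growing equilibrium displacement forces the response to a local load to decay slowly.

**Lemma 3.** *Let $A$ be symmetric with $I\le A\le\kappa I$ on $\mathbb Z^d$. Suppose that $D^*ADU=0$ on $\mathbb Z^d$ and $|U(x)|\le C(1+|x|)^{\beta-\nu}$. There is $C_0=C_0(d)$ such that, if $l$ is supported in $[-r,r]^d$ and $M\ge C_0r$, then*
$$|H^{-1}l|^2\ge c\,(l\cdot U)^2\,r^{2-2\beta}\,\Phi_\beta(M/r),$$
*where $c$ may also depend on $\beta$ and on the growth constant of $U$.*

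*Proof.* Put $w=H^{-1}l$. Let $C_0r/4\le\rho\le M/4$ and $\mathcal A=\{\rho<|x|<4\rho\}$. Choose $\chi$ equal to one on $B_{2\rho}$ and zero outside $B_{3\rho}$, with gradient at most $C/\rho$. Then
$$l\cdot U=ADw\cdot D(\chi U)-ADU\cdot D(\chi w).$$
By symmetry of $A$, only terms containing $D\chi$ remain. Both $U$ and $w$ solve the homogeneous equation in $\mathcal A$. By Caccioppoli's inequality, their gradients on the support of $D\chi$ have norms at most $C\rho^{-1}|U|_{\mathcal A}$ and $C\rho^{-1}|w|_{\mathcal A}$. Hence
$$|l\cdot U|\le C\rho^{-2}|U|_{\mathcal A}|w|_{\mathcal A}\le C\rho^{\beta-1}|w|_{\mathcal A}.$$
Sum the resulting bounds on $|w|^2_{\mathcal A}$ over the disjoint annuli with $\rho=4^{k-1}C_0r$, $k\geq 0$. ∎

*A radial equilibrium.* Let $t_*=d/2-\gamma$. For $s\geq1$ put
$$g(x)=(s+|x|)^{-t_*},\qquad t(x)=\frac{t_*|x|}{s+|x|},\qquad\Pi=\frac{x\otimes x}{|x|^2}.$$
With a constant $m$ to be chosen, define
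$$U=g\,x,\qquad\nabla U=g(I-t\Pi),\qquad\Sigma=mg\Big(I-\frac t{d-1}(I-\Pi)\Big).$$
The radial and tangential eigenvalues of $\Sigma$ satisfy $|x|\Sigma_{\rm rad}'+(d-1)(\Sigma_{\rm rad}-\Sigma_{\rm tan})=0$, so $\Sigma$ is divergence free. Moreover,
$$(\kappa+1)\nabla U\cdot\Sigma-\kappa|\nabla U|^2-|\Sigma|^2=g^2\mathcal Q(t),$$
where
$$\mathcal Q(t)=(\kappa+1)m(d-2t)-\kappa(d-2t+t^2)-m^2\Big(d-2t+\frac{t^2}{d-1}\Big).$$

At $t=t_*$, the three factors that depend on $t$ equal $2\gamma$, $a:=a_{d-1}(1)$ and $b:=b_{d-1}(1)$. In particular $a\ge b>2\gamma$. Choose $m=(\kappa+1)\gamma/b$. The equality case of (5.6) gives $\mathcal Q(t_*)=0$ and $m^2=\kappa a/b$.

It follows that $\sqrt\kappa\le m<(\kappa+1)/2$, and so $\mathcal Q(0)=d(m-1)(\kappa-m)>0$. Since $\mathcal Q$ is concave,
$$\mathcal Q(t(x))\ge\mathcal Q(0)\,\frac s{s+|x|}.$$

*Passage to the lattice.* Restrict $U$ to $\mathbb Z^d$. Let the $i$th column of $j(x)$ be the mean of $\Sigma e_i$ over the common face of $C_x$ and $C_{x+e_i}$. Then $D^*j=0$, and
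$$|DU(x)-\nabla U(x)|+|j(x)-\Sigma(x)|\le\frac{Cg(x)}{s+|x|}$$
with $C$ independent of $s$. At every site, therefore,
$$(\kappa+1)DU\cdot j-\kappa|DU|^2-|j|^2\ge g^2\,\frac{\mathcal Q(0)s-C}{s+|x|}.$$
Fix $s=s(d,\kappa)$ so large that this is positive and $|DU(x)|\ge g(x)/2$. By (2.5), $j=ADU$ for a harmonic energy of contrast $\kappa$. Since $1-t_*=\gamma-\nu$, Lemma 3 applies with $\beta=\gamma$.

*The observable.* Suppose that $M\ge C_0r$. Let $h$ be the restriction of $DU$ to $\{-r,\dots,r-1\}^d$, and put $l=D^*h$. The observable $l\cdot u$ has radius $r$, and
$$l\cdot U=|h|^2\ge cr^{2\gamma},\qquad|DH^{-1}l|\le|h|.$$
By (2.4) and Lemma 3, $S\ge cr^2\Phi_\gamma(M/r)$. For $r=1$ the same argument applies to $l\cdot u=u_1(e_1)-u_1(0)$, for which $l\cdot U=g(e_1)>0$.

If $C_0\le M<C_0r$, use the radius $\lfloor M/C_0\rfloor\asymp r$ instead. If $M<C_0$, use (2.3). ∎

### 5.7. Proof of Theorem 3

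We use two estimates of Nash for the scalar equation $\dot z_t=-D^*a_tDz_t$, with time-dependent conductances $a_t(b)\in[1,\kappa]$; see [6, Appendix B] and [4]. On $\mathbb Z^d$, bounded solutions satisfy
$$\|z_t\|_\infty\le C(1+t)^{-d/4}|z_0|,\qquad\|Dz_t\|_\infty\le C(1+t)^{-\varepsilon/4}\|z_0\|_\infty$$
for some $\varepsilon(d,\kappa)\in(0,1)$. Both hold for clamped solutions, the first by the maximum principle and the second by odd reflection. Clamped solutions also satisfy $|z_t|\le e^{-ct/M^2}|z_0|$. Using each of the three bounds on one third of $[0,t]$ gives
$$\|Dz_t\|_\infty\le C(1+t)^{-(d+\varepsilon)/4}e^{-ct/M^2}|z_0|.\tag{5.9}$$

Take $G=I$ in (5.1), with $\mathcal K$ as in Section 5.5. Write $H_t=\nabla^2E(X^u_t)$ and $q_t=\dot Y_t+H_tY_t$. Then $q_t\cdot(Y_t-h)=0$. Taking expectations and using (5.2) and the Cauchy–Schwarz inequality, we find
$$\mathbb E|DY_t|^2\le\mathbb E[Y_t\cdot H_tY_t]\le\mathbb E[h\cdot H_th]\le\kappa.$$
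Since $\dot Y_t\in\mathcal K$, the vector $q_t$ is the orthogonal projection of $H_tY_t$ onto $\mathcal K^\perp$. Hence $\mathbb E|q_t|^2\le C$, and for every clamped $z$,
$$|q_t\cdot z|\le|q_t|\operatorname{dist}(z,\mathcal K)\le C_r|q_t|\,\|Dz\|_\infty.$$

Let $z_t$ solve $\dot z_t=-H_{-t}z_t$. Differentiating $z_t\cdot Y_{-t}$ gives $z_0\cdot Y_0=\int_0^\infty z_t\cdot q_{-t}\,dt$. We apply (5.9), take the supremum over $|z_0|=1$, and use Minkowski's inequality to obtain
$$\big(\mathbb E|Y_0|^2\big)^{1/2}\le C_r\int_0^\infty(1+t)^{-(d+\varepsilon)/4}e^{-ct/M^2}dt\le C_r\max\{1,M^{(4-d-\varepsilon)/2}\}.$$
Lemma 1 completes the proof. ∎

### 5.8. Proof of Theorem 4

We construct an exact lattice version of Kellogg's singular solution [10] from discrete exponentials [11]. Note that $0<\alpha<1$. For integers $x,y$ with $x+y\ge0$, let
$$F(x,y)=\int_0^\infty\big(1-p^{x+y}q^{x-y}\big)\frac{dt}{t^{1+\alpha}},\qquad p=\frac{1-t}{1+t},\quad q=\frac{1+it}{1-it}.$$
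The bracket has modulus at most $\min\{2,4(|x|+|y|)t\}$, so $|F|\le C(|x|+|y|)^\alpha$. Since $(p+p^{-1})(q+q^{-1})=4$, the function $F$ is discrete harmonic wherever $x+y\ge1$. Also $F(0,0)=0$ and $F(y,x)=\overline{F(x,y)}$.

Put $\vartheta=\pi\alpha/4$ and $\tilde F=e^{i\vartheta}F$. For $x\ge|y|$, the bracket has poles only at $t=-1$ and $t=-i$. We may then rotate the contour to $t=e^{i\pi/4}v$, $v>0$, where $q=\bar p$ and $|p|<1$. This gives
$$\tilde F(x,y)=\int_0^\infty\big(1-p^{x+y}\bar p^{\,x-y}\big)\frac{dv}{v^{1+\alpha}}.$$
Hence $\tilde F(x,-y)=\overline{\tilde F(x,y)}$ for $x\ge|y|$, and $\tilde F(x,0)>0$ for $x\ge1$.

For $x,y\ge0$ define
$$U(x,y)=\frac{\operatorname{Re}F(x,y)}{\cos\vartheta},\qquad U(x,-y)=-\frac{\operatorname{Im}F(x,y)}{\sin\vartheta},$$
and extend by $U(-x,-y)=-U(x,y)$. The symmetries of $F$ and $\tilde F$ show that these definitions agree on the axes, that $U(x,0)=\tilde F(x,0)$ for $x\geq0$, and that $U(y,x)=U(x,y)$.

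We check that $D^*kDU=0$. Inside the quadrants this follows from harmonicity, and at the origin from oddness. By symmetry, it remains to consider the sites $(x,0)$ with $x\ge1$. There,
$$U(x,1)=\operatorname{Re}\tilde F(x,1)+\tan\vartheta\operatorname{Im}\tilde F(x,1),\qquad U(x,-1)=\operatorname{Re}\tilde F(x,1)-\cot\vartheta\operatorname{Im}\tilde F(x,1).$$
Consequently
$$D^*kDU(x,0)=\frac{\kappa+1}2\,D^*D\tilde F(x,0)-(\kappa\tan\vartheta-\cot\vartheta)\operatorname{Im}\tilde F(x,1).$$
Both terms vanish, the second because $\tan^2\vartheta=1/\kappa$.

For $d\ge3$ we take $U$ independent of the remaining coordinates. Lemma 3 then applies with $\beta=\alpha+\nu$ and $r=1$. For $l\cdot u=u(e_1)-u(0)$, we have $l\cdot U=\tilde F(1,0)>0$ and $|DH^{-1}l|\le1$. The theorem follows from (2.4), or from (2.3) if $M<C_0$. ∎
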